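# Asymptotic minimaxity of Posterior Bootstrap prediction in misspecified smooth compact models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pompe (2021) showed that for some data distributions a power posterior predicts better than Weighted Likelihood Bootstrap. We determine how far prediction can be improved in the worst case. The model is smooth and indexed by a compact $d$-dimensional manifold, possibly with boundary. The data distribution ranges over a class that contains the model, has uniformly bounded moments of the log likelihood derivatives, and keeps the variances of log likelihood ratios nondegenerate. We prove that the minimax excess Kullback–Leibler risk is $\{d+o(1)\}/(2n)$ and that Posterior Bootstrap attains it. The pseudo-true parameter may be non-unique, lie on the boundary, or have a singular Hessian. For a smooth non-flat prior with deterministic weight $w_0=o(n)$, minimaxity holds exactly when $w_0=o(n^{1/2})$. On suitable classes for the von Mises–Fisher model, power posteriors with deterministic powers and a fixed continuous positive prior have at least nearly twice the minimax risk, and standard Bayesian prediction has worst-case risk of order at least $n^{-1/2}$.

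## 1 Introduction

### 1.1 Prediction under model misspecification

An analyst who doubts a model seldom knows how it is wrong, so a robust method should have a guarantee that covers many data distributions at once. Let $x_1,\ldots,x_n,X$ be independent with law $P$. Consider a model of distributions $P_\theta$, $\theta\in\Theta$, with positive densities $f(x|\theta)$, and write $\ell(x,\theta)=\log f(x|\theta)$. A pseudo-true parameter $\theta^*$ is any maximizer of the expected log likelihood. We assess a predictive density $\hat p$ by its excess risk

$$
\mathcal E_n(\hat p,P)=E\log\frac{f(X|\theta^*)}{\hat p(X|x_{1:n})}. \tag{1}
$$

This is the Kullback–Leibler risk of $\hat p$ minus that of the best density in the model, whenever both are finite. It can be negative.

Weighted Likelihood Bootstrap (Newton and Raftery, 1994) draws parameters by maximizing a log likelihood with random exponential weights. Posterior Bootstrap adds prior information through a penalty or through pseudo-samples (Lyddon et al., 2018; Fong et al., 2019; Pompe, 2021). In this paper we compare the worst-case value of (1) for these methods with the best value available to any method.

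### 1.2 Known results for a fixed data distribution

Suppose that $\theta^*$ is unique and interior. Let $I$ be the covariance of the score at $\theta^*$ and $J$ the expected negative Hessian, both positive definite, and let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of $J^{-1}I$. Under regularity conditions, the expansions of Fushiki (2005, 2010) and Shimodaira (2000) give

$$
n\mathcal E_n(\hat p_{\mathrm{WLB}},P)\to\frac d2-\frac12\sum_{j}(\lambda_j-1)^2,
\qquad
n\mathcal E_n(\hat p_{\pi_\eta},P)\to\frac d2+\frac{1-\eta^{-1}}2\sum_j(\lambda_j-1). \tag{2}
$$

Here $\pi_\eta$ is the posterior with the likelihood raised to the power $\eta$. Thus the bootstrap improves on Bayesian prediction whenever $I\ne J$. Pompe (2021, Theorem 1) observed that a power posterior improves on the bootstrap when all eigenvalues lie strictly between $1$ and $\eta^{-1}$.

These limits do not determine worst-case risk. For $\eta=1$ the second limit is $d/2$ at every regular $P$, yet Theorem 3 gives a model in which the worst-case value of $n\mathcal E_n$ grows at least like $n^{1/2}$. The difficulty comes from distributions under which distant parameters fit almost equally well.

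### 1.3 Uniform guarantees

Grünwald and Kotłowski (2011) raised the problem of bounding the log-loss risk of a single prediction at the rate $d/n$. Mourtada and Gaïffas (2022) obtained such bounds under misspecification for several specific models. For the Gaussian location model they also showed that flat-prior Bayesian prediction is exactly minimax, while the bound for their general procedure is twice the minimax value.

For finite dictionaries, exponential weights are suboptimal at low temperatures (Lecué and Mendelson, 2013) and attain the optimal rate at high temperatures under bounded, Lipschitz, strongly convex losses (Høgsgaard et al., 2026). McLatchie et al. (2024) showed that the power has little effect on prediction once the posterior concentrates. Huggins and Miller (2023) showed that bagging stabilizes the choice between nearly tied models.

Our main result is that Posterior Bootstrap attains the exact minimax constant $d/2$ in smooth compact models, under a moment condition and a variance condition. We impose nothing on $J$, or on the number or location of the pseudo-true parameters. To our knowledge, neither this minimax value under misspecification nor a procedure attaining it was known for general smooth models. Lower bounds then show how much weight the prior can receive, and that deterministic tempering cannot give the same guarantee.

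## 2 Worst-case risk of Posterior Bootstrap

### 2.1 Methodology

**Algorithm 1** (Posterior Bootstrap prediction).

1. For $j=1,\ldots,N$, independently given the data, draw a continuous penalty $r$ and independent weights $w_1,\ldots,w_n\sim\mathrm{Exp}(1)$, and set
$$\tilde\theta^{(j)}=\arg\max_{\theta\in\Theta}\Big\{\sum_{i=1}^n w_i\ell(x_i,\theta)+r(\theta)\Big\}.$$
2. Return $\hat p_N(x)=N^{-1}\sum_{j=1}^N f(x|\tilde\theta^{(j)})$.

The weights are independent of the data and the penalty, and ties are broken lexicographically. We write $\hat p_\infty(x)=E\{f(x|\tilde\theta^{(1)})\mid x_{1:n}\}$. The choice $r=0$ is Weighted Likelihood Bootstrap, and $r=w_0\log\pi$ is the prior penalization of Pompe (2021).

### 2.2 Asymptotic results for Algorithm 1

Let $\mathcal P$ be a class of data distributions, and let $\operatorname{Lip}$ denote the Lipschitz constant on $\Theta$.

**Assumption 1** (Smoothness). The set $\Theta\subset\mathbb R^m$ is a compact smooth submanifold of dimension $d\ge1$, with or without boundary. Each $\ell(x,\cdot)$ extends, measurably in $x$, to a $C^3$ function on a fixed ball containing $\Theta$ in its interior. Its derivatives of orders one to three are bounded there by $B(x)\ge1$.

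**Assumption 2** (Moments). For every $q$, $\sup_{P\in\mathcal P}E_PB(X)^q<\infty$.

**Assumption 3** (Nondegenerate log likelihood ratios). There is $\kappa>0$ such that
$$\operatorname{var}_P\{\ell(X,\theta)-\ell(X,\theta')\}\ge\kappa|\theta-\theta'|^2\qquad(P\in\mathcal P;\ \theta,\theta'\in\Theta).$$

**Assumption 4** (Penalty). We have $r=r_0+r_1$, where $r_0$ is independent of the data. There are $\epsilon_n\to0$ and $\alpha\in[0,1/2)$ such that $\operatorname{Lip}(r_0)\le\epsilon_nn^{1/2}$ and $\operatorname{Lip}(r_1)\le n^\alpha$ with probability $1-o(1/n)$, uniformly over $\mathcal P$.

Closed balls and spheres are examples of $\Theta$. Assumption 3 allows gross misspecification. Suppose, for instance, that $B$ is bounded and the model is identifiable with nonsingular Fisher information. Then for fixed $\delta>0$ we may let $\mathcal P$ consist of all mixtures $\delta P_\theta+(1-\delta)P'$, with $P'$ arbitrary.

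**Theorem 1.** *Under Assumptions 1–4, for each $N\ge2$,*

$$
\limsup_{n\to\infty}\ n\sup_{P\in\mathcal P}\mathcal E_n(\hat p_N,P)\le\frac d2\cdot\frac N{N-1}. \tag{3}
$$

*For $N=\infty$ the right-hand side is $d/2$.*

We sketch the proof, which is given in Appendix A. Let $v$ be $n$ times the mean squared distance between two draws based on the same data. A single draw has excess risk $O\{(1+v^{1/2})/n\}$, however many modes the likelihood has, while averaging gains at least a multiple of $v/n$. The excess risk can therefore be positive only when $v$ is bounded. We show that bounded $v$ forces a strongly concave Gaussian limit problem, possibly with one constraint. A Hermite expansion gives the sharp constant in that problem.

**Remark 1.** The proof also covers cases excluded from (2). If $P\in\mathcal P$ has two pseudo-true parameters, or an interior one with singular $J$, then $n\mathcal E_n(\hat p_N,P)\to-\infty$ for $N\ge2$.

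The matching lower bound is a standard consequence of the local asymptotic minimax theorem. Appendix B proves it for arbitrary predictive densities.

**Proposition 1.** *Suppose that Assumptions 1–3 hold and $\mathcal P$ contains the model. Every sequence of predictive densities satisfies $\liminf_n n\sup_\theta\mathcal E_n(\hat p,P_\theta)\ge d/2$.*

**Corollary 1.** *Under Assumptions 1–4, if $\mathcal P$ contains the model, then the minimax excess risk over $\mathcal P$ is $\{d+o(1)\}/(2n)$, and $\hat p_\infty$ attains it.*

To first order, misspecification therefore adds nothing to the minimax risk. The algorithm needs no knowledge of $\mathcal P$.

### 2.3 Choice of $w_0$

For Lipschitz log priors, Assumption 4 covers every deterministic $w_0=o(n^{1/2})$. It also covers data-driven weights, including the rule of Pompe (2021, Section 2.3), once they are truncated to $[0,n^{\alpha'}]$ for some $\alpha'<1/2$. If $\mathcal P$ contains the model, it covers a fixed number of pseudo-samples from the prior or posterior predictive with exponential weights of fixed mean, since $\operatorname{Lip}(r)$ then has bounded moments.

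The next result shows that the order $n^{1/2}$ cannot be reached. Gradients and the Fisher information $I(\theta)$ are taken in any local coordinates.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $\mathcal P$ contains the model. Let $r=w_0\log\pi$, where $\log\pi$ is continuously differentiable on $\Theta$ and $0\le w_0=o(n)$ is deterministic. Suppose that $\gamma=\nabla\log\pi(\theta_0)\neq0$ at some interior point $\theta_0$. Along any subsequence on which $n^{-1/2}w_0\to\omega\in(0,\infty]$,*

$$
\liminf\ n\mathcal E_n(\hat p_\infty,P_{\theta_0})\ge\frac d2+\frac{\omega^2}2\gamma^TI(\theta_0)^{-1}\gamma .
$$

*Hence $\hat p_\infty$ is asymptotically minimax if and only if $w_0=o(n^{1/2})$.*

The proof is in Appendix B.

## 3 Lower bounds for power posteriors

Let $x$ and $\theta$ lie on the unit sphere in $\mathbb R^{d+1}$, and consider the von Mises–Fisher model

$$
f(x|\theta)\propto\exp(\theta^Tx). \tag{4}
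$$

Let $\mathcal P_\kappa$ consist of the distributions on the sphere whose covariance matrix has all eigenvalues at least $\kappa$. Assumptions 1–3 hold with $B=1$, and $\mathcal P_\kappa$ contains the model for small $\kappa$.

**Theorem 3.** *Let $\bar\eta>1/2$ and $\delta\in(0,1)$. For all sufficiently small $\kappa>0$ and every continuous positive prior density in model (4),*

$$
\liminf_{n\to\infty}\ n^{1/2}\inf_{\eta\ge\bar\eta}\ \sup_{P\in\mathcal P_\kappa}\mathcal E_n(\hat p_{\pi_\eta},P)>0, \tag{5}
$$

$$
\liminf_{n\to\infty}\ n\inf_{0<\eta\le\bar\eta}\ \sup_{P\in\mathcal P_\kappa}\mathcal E_n(\hat p_{\pi_\eta},P)\ge\frac{(1-\delta)d}{2\bar\eta}. \tag{6}
$$

Take $\bar\eta$ close to $1/2$ and $\delta$ small. Then every deterministic sequence of powers has at least nearly twice the worst-case risk of Posterior Bootstrap. A large power is too decisive between nearly tied parameters, and a small power leaves too much spread when the data are underdispersed. The pointwise advantage found by Pompe (2021) is thus reversed in the worst case.

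The proof is in Appendix C. Its use of a near tie follows the lower bounds for exponential weights of Lecué and Mendelson (2013).

## 4 Illustrations

We take $r=0$ throughout this section.

### 4.1 The factor $N/(N-1)$ is sharp

Consider the normal location model with identity covariance and $|\theta|\le1$. Let $P$ be centred normal with covariance $\sigma^2$ times the identity. Each draw is the projection of a weighted mean onto the ball, so $n^{1/2}\tilde\theta^{(j)}$ has bounded moments. The limits in Appendix A.5 then hold with equality, and

$$n\mathcal E_n(\hat p_N,P)\to d\{\sigma^2-(1-N^{-1})\sigma^4/2\}.$$

At $\sigma^2=N/(N-1)$ this equals the bound in (3).

### 4.2 Assumptions 2 and 3 cannot be removed

First take the normal location model on $[-2,2]$, and let $P$ put mass $p$ at $1/p$ and the rest at $0$. Assumption 3 holds uniformly for $p\le1/2$, and $\theta^*=1$. For fixed $n$ and $p\to0$, all observations and draws are zero with probability tending to one. The excess loss given the data is bounded because $E|X|=1$. Hence $\mathcal E_n\to1/2$.

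Next take three outcomes with probabilities $\theta/2$, $(1-\theta)/2$ and $1/2$, where $\theta\in[\delta,1-\delta]$. Here $B$ is bounded. Let $P$ give mass $1/(2n)$ to each of the first two outcomes. The predictive density lies in the model, so its excess loss is nonnegative. With probability tending to $e^{-1}$, exactly one observation falls in the first two cells, and all draws equal the same endpoint. Thus

$$\liminf_n n\mathcal E_n\ge-\frac{\log\{4\delta(1-\delta)\}}{2e},$$

which is unbounded as $\delta\to0$.

## 5 Limitations

Our results concern expected risk in fixed dimension, and they require global maximization in Algorithm 1. Assumption 3 excludes non-identifiable parametrizations such as overfitted mixtures. The $O(1/n)$ bound from Lemma 3 holds for any compact $\Theta$, but our proof of the constant does not cover parameter spaces with corners. Theorem 3 concerns one family of models and does not treat powers chosen from the data.

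## A Proof of Theorem 1

### A.1 Summary and notation

We combine three familiar ideas: leave-one-out stability (Bousquet and Elisseeff, 2002), monotonicity of non-convex maximizers under exponential perturbations (Suggala and Netrapalli, 2020), and the gain from mixing under a curved loss (Audibert, 2007). The new step is to bound the instability of a draw by the spread of the bootstrap itself, in a form that also controls rare events.

By Jensen's inequality, $\mathcal E_n(\hat p_N,P)$ is nonincreasing in $N\le\infty$, so we fix a finite $N\ge2$. Replace $r_0$ or $r_1$ by zero whenever its Lipschitz bound fails. This changes $\log\hat p_N(X)$ by at most $B(X)\operatorname{diam}\Theta$, on an event of probability $o(1/n)$ that is independent of $X$. We may therefore assume that both bounds always hold. In particular, $\operatorname{Lip}(r)\le\epsilon n^{1/2}$ for a deterministic $\epsilon\to0$.

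Below, $n$ is large. The positive constants $c,C$ and all $o(\cdot)$ terms are uniform over $\mathcal P$.

Fix $P$ and $\theta^*$, and subtract constants so that $\ell(x,\theta^*)=0$ and $r(\theta^*)=0$. Put $\ell_i=\ell(x_i,\cdot)$, $B_i=B(x_i)$ and

$$
R(\theta)=-E_P\ell(X,\theta),\qquad \bar\ell_i=\ell_i+R,\qquad G=\sum_iw_i\bar\ell_i,\qquad W=\sum_iw_i .
$$

Then $R\ge0$ on $\Theta$, and a draw $\tilde\theta$ maximizes $L=G-WR+r$. Let $\tilde\theta'$ be a second draw from the same data, and define

$$
h=n^{1/2}(\tilde\theta-\theta^*),\qquad h'=n^{1/2}(\tilde\theta'-\theta^*),\qquad v=E|h-h'|^2,
$$

$$
\Lambda=n^{-1/2}\operatorname{Lip}(G),\qquad
\Xi=1+\Lambda+n^{-1/2}\operatorname{Lip}\Big\{\sum_i(w_i-1)\ell_i\Big\}+n^{-1}\sum_iw_iB_i^2 .
$$

All moments of $\Xi$ are bounded. Indeed, for $q>m$, Sobolev's inequality bounds each Lipschitz constant by the $L^q$ norms of the first two derivatives on the ball. At each point these derivatives are sums of independent centred variables, to which Rosenthal's inequality applies.

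For $\theta\ne\theta'$, let $\psi(x)=\{\ell(x,\theta)-\ell(x,\theta')\}/|\theta-\theta'|$. We have $E\psi^2\ge\kappa$ and $E\psi^4\le C$. The Paley–Zygmund and Markov inequalities give constants $\tau\in(0,1]$ and $K$ such that

$$
P(|\psi|\ge3\tau,\ B\le K)\ge c. \tag{7}
$$

Each $\psi$ has the form $\int_0^1e^T\nabla\ell\{x,\theta'+t(\theta-\theta')\}\,dt$ with $|e|=1$. On $\{B\le K\}$ this expression is uniformly Lipschitz in $(\theta,\theta',e)$. The functions $\psi$ therefore have a finite $\tau$-net in the supremum norm on that set.

Set $\delta=(1/2-\alpha)/2$, and let $\Omega_n$ be the event on which the following hold.

(i) We have $n/2\le W\le2n$, $\sum_i(1+w_i)^2B_i^2\le Cn$, $\max_i(1+w_i)B_i\le n^{1/4}$ and $\Xi\le n^\delta$.

(ii) For all $\theta\ne\theta'$ in $\Theta$, at least $cn$ indices satisfy $2\le w_i\le3$, $B_i\le K$ and $|\ell_i(\theta)-\ell_i(\theta')|\ge2\tau|\theta-\theta'|$.

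Moment bounds for (i), and Hoeffding's inequality on the net for (ii), give $\operatorname{pr}(\Omega_n^c)=O(n^{-q})$ for every $q$. The variables that we restrict to $\Omega_n$ have second moments of polynomial growth, so doing so changes their expectations by $o(1)$.

A subscript $i$ with an argument $u$ means that $w_i$ is replaced by $u$. For example,

$$
|\Lambda_i(u)-\Lambda_i(u')|\le CB_i|u-u'|n^{-1/2}. \tag{8}
$$

For real $M$, let $\chi_M(t)=\min\{1,(t-M)_+\}$. Constants do not depend on $M$.

### A.2 Stability of a draw

For $s\in[0,1]$, let $\theta^s$ maximize $L^s=\sum_iw_i\ell_i+r_0+sr_1$, and put $h^s=n^{1/2}(\theta^s-\theta^*)$. Thus $h^1=h$. Define

$$
D^s=\max\{|\theta-\theta^s|:\ \theta\in\Theta,\ L^s(\theta)\ge L^s(\theta^s)-\tau|\theta-\theta^s|\}.
$$

Adding a $\tau$-Lipschitz function to $L^s$ moves its maximizer by at most $D^s$.

**Lemma 1.** *We have $E(\Xi|h^0-h|)=o(1+v^{1/2})$ and, for every $M$,*

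$$
nE\{D^01(\Lambda>M)\}\le Cv^{1/2}\operatorname{pr}(\Lambda>M-2)^{1/4}+o(1+v^{1/2}).
$$

*Proof.* Fix $s$. Let $m_i(u)$ be the maximum of $L^s$ when $w_i=u$, and put $g_i(u)=\ell_i\{\theta_i^s(u)\}$. The function $m_i$ is convex with subgradient $g_i$, so $g_i$ is nondecreasing.

Work on $\Omega_n$, suppose that $D^s>0$, and let $\theta$ attain $D^s$. Take an index $i$ supplied by (ii) for $(\theta,\theta^s)$, and let $\sigma$ be the sign of $\ell_i(\theta)-\ell_i(\theta^s)$. Evaluating the perturbed objective at $\theta$ gives

$$
m_i(w_i+\sigma)\ge m_i(w_i)+\sigma g_i(w_i)+\tau D^s .
$$

Convexity gives $m_i(w_i+\sigma)\le m_i(w_i)+\sigma g_i(w_i+\sigma)$. Hence $g_i(4)-g_i(1)\ge\tau D^s$ for at least $cn$ indices.

Put $\xi_i(u)=\chi_{M-2}\{\Lambda_i(u)\}$. If $\Lambda>M$, then (8) gives $\xi_i=1$ on $[1,4]$ for these indices. Consequently, on $\Omega_n$,

$$
nD^s1(\Lambda>M)\le C\sum_{i=1}^n\int_0^\infty ue^{-u}\xi_i(u)\,dg_i(u).
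$$

Integration by parts rewrites the $i$th integral as

$$
\int_0^\infty e^{-u}\{(u-1)\xi_i(u)-u\xi_i'(u)\}\{g_i(u)-\ell_i(\tilde\theta')\}\,du .
$$

Subtracting $\ell_i(\tilde\theta')$ is allowed because $ue^{-u}\xi_i(u)$ vanishes at both endpoints. The integral is an expectation over $w_i$, which is independent of all the other variables in it.

Sum over $i$. The terms containing $u-1$ give an increment of $\sum_i(w_i-1)\ell_i$, multiplied by $\chi_{M-2}(\Lambda)$. For the other terms, (8) gives $|\xi_i'(w_i)|\le CB_in^{-1/2}1(\Lambda>M-2)$ almost surely. Thus, uniformly in $s$,

$$
nE\{D^s1(\Lambda>M)\}\le CE\{\Xi|h^s-h'|1(\Lambda>M-2)\}+o(1). \tag{9}
$$

Divide $[0,1]$ into $\lceil n^\alpha/\tau\rceil$ equal intervals. If $s,s',t$ lie in the same interval, then $|\theta^s-\theta^{s'}|\le2D^t$. Averaging over $t$ and summing over the intervals shows that, for all $s$,

$$
|h^s-h|\le\Delta:=Cn^{\alpha+1/2}\int_0^1D^t\,dt .
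$$

Let $\mathcal D=nE\int_0^1D^tdt$. By (i), $E(\Xi\Delta)\le Cn^{-\delta}\mathcal D+o(1)$. Inequality (9) with $M<0$ gives $\mathcal D\le Cv^{1/2}+CE(\Xi\Delta)+o(1)$. It follows that $\mathcal D\le Cv^{1/2}+o(1)$ and $E(\Xi\Delta)=o(1+v^{1/2})$, which proves the first claim. The second follows from (9) at $s=0$ and Hölder's inequality. ∎

### A.3 A global risk bound

**Lemma 2.** *For every $M$,*

$$
E\{\chi_M(\Lambda)G(\tilde\theta)\}\le Cv^{1/2}\operatorname{pr}(\Lambda>M-3)^{1/4}+CE\{|h|1(M-1\le\Lambda\le M+2)\}+o(1+v^{1/2}).
$$

*Proof.* Since $|G(\tilde\theta)-G(\theta^0)|\le\Lambda|h-h^0|$, Lemma 1 allows us to replace $\tilde\theta$ by $\theta^0$ on the left and $|h|$ by $|h^0|$ on the right.

The variable $x_i$ is independent of $\{w_i,\Lambda_i(0),\theta_i^0(0)\}$. Hence $w_i\chi_M\{\Lambda_i(0)\}\bar\ell_i\{\theta^0_i(0)\}$ has mean zero, and $E\{\chi_M(\Lambda)G(\theta^0)\}=S_1+S_2$, where

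$$
S_1=\sum_iE\big(w_i[\chi_M(\Lambda)-\chi_M\{\Lambda_i(0)\}]\,\bar\ell_i(\theta^0)\big),
$$

$$
S_2=\sum_iE\big(w_i\chi_M\{\Lambda_i(0)\}[\bar\ell_i(\theta^0)-\bar\ell_i\{\theta^0_i(0)\}]\big).
$$

On $\Omega_n$ we have $|\Lambda-\Lambda_i(0)|\le1$, so the terms of $S_1$ vanish unless $M-1\le\Lambda\le M+2$. Each is at most $Cw_i^2B_i^2|h^0|/n$ by (8). By (i), their sum gives the second term of the bound.

For $S_2$, changing $w_i$ by at most $\tau/B_i$ adds a $\tau$-Lipschitz function to the objective. Cover $[0,w_i]$ by consecutive intervals of this length and average as in Lemma 1. This gives

$$
|\theta^0-\theta_i^0(0)|\le\frac{2B_i}\tau\int_0^{w_i+1}D_i^0(u)\,du .
$$

Since $E\{w_i1(w_i+1\ge u)\}\le C(1+u)e^{-u}$, integration over $w_i$ yields

$$
S_2\le C\sum_iE[(1+w_i)B_i^2D^01\{\Lambda_i(0)>M\}]\le CnE\{D^01(\Lambda>M-1)\}+o(1).
$$

Lemma 1 completes the proof. ∎

To measure the size of the set of nearly optimal parameters, define

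$$
\rho(t)=\max\{n^{1/2}|\theta-\theta^*|:\ \theta\in\Theta,\ R(\theta)\le tn^{-1/2}|\theta-\theta^*|\},\qquad t>0.
$$

**Lemma 3.** *For each $t>0$ and all large $n$, $\rho(t)\le C_t(1+v^{1/2})$. Moreover,*

$$
n\mathcal E_n(\hat p_N,P)\le C(1+v^{1/2})-cv. \tag{10}
$$

*Proof.* Let $\theta\neq\theta^*$ belong to the set defining $\rho(t)$, and put $k=n^{1/2}|\theta-\theta^*|$. The variable $G(\theta)/k$ is a normalized sum of independent centred terms with variance at least $2\kappa$ and bounded third moments. By the Berry–Esseen theorem, the event $\{G(\theta)/k\ge2t+2,\ W\le2n\}$ has probability at least $c_t>0$ for large $n$. On this event $L(\theta)\ge k$. Since $L(\tilde\theta)\ge L(\theta^*)=0$ always,

$$
EL(\tilde\theta)\ge c_t\rho(t). \tag{11}
$$

If $\epsilon|h|>nR(\tilde\theta)/4$ and $\epsilon\le1/4$, then $|h|\le\rho(1)$. Therefore, on $\Omega_n$,

$$
L(\tilde\theta)+\tfrac14nR(\tilde\theta)\le G(\tilde\theta)+\epsilon|h|-\tfrac14nR(\tilde\theta)\le G(\tilde\theta)+\epsilon\rho(1). \tag{12}
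$$

Lemma 2 with $M=-3$ gives $EG(\tilde\theta)\le C(1+v^{1/2})$. Take expectations in (12), and use (11) to absorb $\epsilon\rho(1)$ into the left-hand side. We obtain

$$
EL(\tilde\theta)+nER(\tilde\theta)\le C(1+v^{1/2}).
$$

Together with (11), this proves the bound on $\rho(t)$.

Next, $\mathcal E_n(\hat p_N,P)=ER(\tilde\theta)-E\Gamma$, where

$$
\Gamma=E_X\Big[\log\Big\{\frac1N\sum_je^{\ell(X,\tilde\theta^{(j)})}\Big\}-\frac1N\sum_j\ell(X,\tilde\theta^{(j)})\Big]\ge0 .
$$

Jensen's inequality over pairs of draws, followed by (7) and boundedness of $\Theta$, gives

$$
E\Gamma\ge E\log\cosh\frac{\ell(X,\tilde\theta)-\ell(X,\tilde\theta')}2\ge\frac{cv}n .
$$

This proves (10). ∎

In both cases of Remark 1, $\rho(1)\to\infty$. For a second pseudo-true parameter this is immediate, and for singular $J$ it holds because $R$ grows at most cubically along a null direction. Thus $v\to\infty$, and (10) proves the remark.

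### A.4 A Gaussian inequality

Let $Z_0,Z_1,Z_2$ be independent standard normal vectors in $\mathbb R^d$, and put $U=Z_0+Z_1$ and $U'=Z_0+Z_2$.

**Lemma 4.** *Let $Q(y)=ay_1+y^TJy/2$ on a set $\mathcal T\subset\mathbb R^d$, with $J$ positive definite on the span of $\mathcal T$. Suppose either that $a=0$ and $\mathcal T$ is closed, convex and contains $0$, or that $0<a<\infty$ and $\mathcal T=\{y_1\ge0\}$. Define*

$$
y(u)=\arg\max_{y\in\mathcal T}\{u^Ty-Q(y)\},\qquad V=\tfrac12E|y(U)-y(U')|^2 .
$$

*Then $EQ\{y(U)\}\le(dV)^{1/2}$.*

*Proof.* Let $Y_k$ be the degree-$k$ component of the Hermite expansion of $y(U)$. Then $Y_1=AU$ with $A=E\{y(U)U^T\}/2$. Since $U$ and $U'$ have correlation $1/2$, Mehler's formula gives

$$
V=\sum_{k\ge1}(1-2^{-k})E|Y_k|^2\ge\|A\|_F^2+\tfrac34E|Y_2|^2, \tag{13}
$$

where $\|\cdot\|_F$ is the Frobenius norm.

If $a=0$, shrinking $y(u)$ towards zero cannot increase the objective, so $2Q\{y(u)\}\le u^Ty(u)$. Hence $EQ\{y(U)\}\le\operatorname{tr}A\le d^{1/2}\|A\|_F$, as required.

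Now let $a>0$. Choose a unit vector $e$ with positive first coordinate that is $J$-orthogonal to $\{y_1=0\}$. The maximization separates along this hyperplane and the direction $e$. With $\nu=(e^TJe)^{-1}$ and $Z=2^{-1/2}e^TU$, it gives

$$
y(U)=A_0U+2^{1/2}\nu(Z-z)_+e,\qquad
Q\{y(U)\}=\tfrac12U^TA_0U+\nu(Z^2-z^2)1(Z>z),
$$

for some $z>0$ and some positive semidefinite $A_0$ of rank $d-1$.

Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail at $z$, and set $\zeta=\phi-z\bar\Phi\ge0$. Direct integration gives

$$
EQ\{y(U)\}=\operatorname{tr}A_0+\nu(\bar\Phi+z\zeta),\qquad A=A_0+\nu\bar\Phi\,ee^T,\qquad E|Y_2|^2=\nu^2\phi^2 .
$$

Because $z\bar\Phi+\zeta=\phi$, we have $2z\bar\Phi\zeta\le\phi^2/2$. The Mills ratio bound $\bar\Phi\ge z\phi/(1+z^2)$ gives $z\zeta\le z\phi/(1+z^2)\le\phi/2$. Therefore

$$
(\bar\Phi+z\zeta)^2\le\bar\Phi^2+\tfrac34\phi^2 .
$$

Since $e^TA_0e\ge0$, inequality (13) now yields $V\ge\|A_0\|_F^2+\nu^2(\bar\Phi+z\zeta)^2$. Apply the Cauchy–Schwarz inequality to the $d-1$ nonzero eigenvalues of $A_0$ together with $\nu(\bar\Phi+z\zeta)$. ∎

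### A.5 Completion of the proof

Choose $P_n\in\mathcal P$ and a subsequence along which $n\mathcal E_n(\hat p_N,P_n)$ tends to the left-hand side of (3). We may assume that this limit is positive. By Lemma 3, $v$ is bounded, and so is $\rho(t)$ for each $t$. On $\Omega_n$, the inequality $L(\tilde\theta)\ge0$ gives $nR(\tilde\theta)\le(2\Lambda+2)|h|$. Hence

$$
|h|\le\rho(2\Lambda+2),\qquad nR(\tilde\theta)\le(2\Lambda+2)\rho(2\Lambda+2). \tag{14}
$$

In particular, $h$ is tight.

**The limit problem.** Pass to a subsequence on which $\theta^*$ converges. Take a chart $\Psi$ at the limit that identifies $\Theta$ locally with $\mathbb R^d$ or with a half-space on which the first coordinate is nonnegative. Write $\theta^*=\Psi(z_n)$ and $\theta=\Psi(z_n+n^{-1/2}y)$. The constraint becomes $y_1\ge-b_n$, with $b_n\in[0,\infty]$. Taylor expansion gives, uniformly for bounded $y$,

$$
nR(\theta)=a_ny_1+\tfrac12y^TJ_ny+o(1),\qquad G(\theta)=y^TU_n+o_P(1),\qquad r(\theta)=o(1).
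$$

By optimality of $\theta^*$, $a_n\ge0$, and $a_n=0$ unless $b_n=0$. The vector $U_n$ is $n^{-1/2}$ times the weighted sum of the centred scores at $z_n$. Let $\Sigma_n$ be the covariance of one such score.

Along a further subsequence, $J_n\to J$ and $\Sigma_n\to\Sigma$, while $a_n\to a$ and $b_n\to b$ in $[0,\infty]$. Assumption 3 makes $\Sigma$ positive definite. After a linear change of chart that preserves the half-space, we may take $\Sigma$ to be the identity.

The product of two weights on the same observation has mean $2$ within a draw and $1$ across draws. By Lyapunov's theorem, the $N$ copies of $U_n$ therefore converge jointly to $U^{(j)}=Z_0+Z_j$, with $Z_0,\ldots,Z_N$ independent standard normal.

If $a<\infty$, put $\mathcal T=\{y_1\ge-b\}$ and $Q(y)=ay_1+y^TJy/2$. If $a=\infty$, put $\mathcal T=\{y_1=0\}$ and $Q(y)=y^TJy/2$. In the latter case $L+(W/n)a_ny_1$ has Lipschitz constant $O_P(1)$ on bounded sets of $y$. The draw therefore has $y_1=0$ with probability tending to one.

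We claim that $J$ is positive definite on the span of $\mathcal T$. Otherwise, as $y^TJy$ is even, there is $y\ne0$ in that span with $y_1\ge0$ and $y^TJy\le0$. For every fixed $k\ge1$, the point $ky$ then has $nR\le Ck$ for large $n$, with $C$ independent of $k$. This makes $\rho(t)$ unbounded for some fixed $t$, a contradiction.

Thus Lemma 4 applies to $(Q,\mathcal T)$. Tightness, locally uniform convergence and strong concavity show that the coordinates $\tilde y^{(j)}$ of the draws converge jointly in distribution to $y(U^{(j)})$. They also show that $nR(\tilde\theta)$ converges in distribution to $Q\{y(U)\}$. The map $y(\cdot)$ is Lipschitz, so these limits have all moments.

**The risk of one draw.** Fix $M$. By (14), $nR(\tilde\theta)$ and $|h|$ are bounded on $\Omega_n\cap\{\Lambda\le M+2\}$. Bounded convergence and the Cauchy–Schwarz inequality give

$$
\limsup_nE[\{1-\chi_M(\Lambda)\}nR(\tilde\theta)]\le EQ\{y(U)\},
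$$

$$
\limsup_nE\{|h|1(M-1\le\Lambda\le M+2)\}\le C\{E|y(U)|^2\}^{1/2}\sup_n\operatorname{pr}(\Lambda\ge M-1)^{1/2}.
$$

By (12), $E\{\chi_M(\Lambda)nR(\tilde\theta)\}\le4E\{\chi_M(\Lambda)G(\tilde\theta)\}+o(1)$. Lemma 2 and the last display show that its upper limit tends to zero as $M\to\infty$. With Lemma 4, we obtain

$$
\limsup_n nER(\tilde\theta)\le EQ\{y(U)\}\le(dV)^{1/2}. \tag{15}
$$

**The gain from averaging.** Let $\bar y$ be the mean of the $\tilde y^{(j)}$. The log-sum-exp function has bounded third derivatives, and the second moment matrix of the score dominates $\Sigma_n$. A second order expansion therefore gives

$$
n\Gamma\ge\frac1{2N}\sum_j|\tilde y^{(j)}-\bar y|^2+o_P(1).
$$

Since $\Gamma\ge0$, Fatou's lemma yields $\liminf_n nE\Gamma\ge(1-N^{-1})V/2$. Combining this with (15),

$$
\lim_n n\mathcal E_n(\hat p_N,P_n)\le(dV)^{1/2}-\frac{N-1}{2N}V\le\frac d2\cdot\frac N{N-1}.\qquad∎
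$$

## B Proofs of Proposition 1 and Theorem 2

Fix an interior point $\theta_0$. By the uniform moment bounds, the Fisher information is continuous, the information identity holds, and the model is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). By Assumption 3, we can choose coordinates $z$, centred at $\theta_0$, in which the information at $z=0$ is the identity. Let $s$ be the score there.

Given $\delta\in(0,1)$, truncate, centre and linearly transform $s$ to obtain a bounded function $t$ with $E_0t=0$, with $E_0(ts^T)$ the identity, and with covariance of operator norm at most $1+\delta$. Then $\mu(z):=E_zt=z+o(|z|)$.

For any density $q$, put $\hat z=\int tq$ and $\Delta=\mu(z)-\hat z$. For small $u\in\mathbb R^d$, the function $q\{1+u^T(t-\hat z)\}$ is a density. Hence

$$
D_{KL}(P_z\|q)\ge E_z\log\{1+u^T(t-\hat z)\}\ge u^T\Delta-\tfrac12u^T\operatorname{cov}_z(t)u-\tfrac12(u^T\Delta)^2-C|u|^3 .
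$$

Fix $K$, and take $u$ in the direction of $\Delta$ with length $\min(|\Delta|,Kn^{-1/2})$. As $\Delta$ is bounded and $u^T\Delta\ge|u|^2$,

$$
nD_{KL}(P_z\|q)\ge\tfrac12(1-\delta)\min(n|\Delta|^2,K^2)-o(1), \tag{16}
$$

uniformly in $q$ as $n\to\infty$ and $z\to0$.

*Proof of Proposition 1.* By convexity we may assume that $\hat p$ is not randomized. Take $q=\hat p$, so that $\hat z$ is an estimator. We apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) to the loss $\min(|\cdot|^2,K^2)$. For standard normal $Z$, it states that

$$
\sup_{S}\ \liminf_n\ \max_{y\in S}E_{z=n^{-1/2}y}\min(|n^{1/2}\hat z-y|^2,K^2)\ge E\min(|Z|^2,K^2),
$$

where $S$ ranges over finite subsets of $\mathbb R^d$. Combine this with (16), and let $K\to\infty$ and $\delta\to0$. ∎

*Proof of Theorem 2.* Use the notation of Appendix A.1 with $P=P_{\theta_0}$. Put $\beta_n=w_0/n$, so that $cn^{-1/2}\le\beta_n\to0$. Nonsingular information, identifiability and compactness give $R(\theta)\ge c|\theta-\theta_0|^2$. On $\{W\ge n/2\}$, the inequality $L(\tilde\theta)\ge0$ then implies

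$$
|\tilde\theta-\theta_0|\le C(1+\Lambda)\beta_n. \tag{17}
$$

At $z=\beta_ny$, uniformly for bounded $y$,

$$
\frac{L}{n\beta_n^2}=y^T\Big(\frac{U_n}{n^{1/2}\beta_n}+\gamma\Big)-\frac{|y|^2}2+o_P(1),\qquad U_n=n^{-1/2}\sum_iw_is(x_i).
$$

Thus $\int tf(\cdot|\tilde\theta)=n^{-1/2}U_n+\beta_n\gamma+o_P(\beta_n)$. By (17), the remainder is also $o(\beta_n)$ in mean. Averaging over the weights gives, for $q=\hat p_\infty$,

$$
\hat z=n^{-1}\sum_is(x_i)+\beta_n\gamma+o_P(\beta_n).
$$

So $n^{1/2}\hat z$ converges in distribution to $Z+\omega\gamma$ if $\omega<\infty$, and diverges in probability otherwise. Apply (16) at $z=0$, and let $K\to\infty$ and $\delta\to0$. The final assertion follows from Corollary 1. ∎

## C Proof of Theorem 3

For $u\in\mathbb R^{d+1}$, let $F(u)=\log\int e^{\theta^Tu}\pi(\theta)\,d\theta$, and let $\Pi_u$ have density $e^{\theta^Tu-F(u)}\pi(\theta)$. The power posterior is $\Pi_{\eta S}$, where $S=\sum_ix_i$. Write $\hat u=u/|u|$, and let $e_1$ be the first coordinate vector.

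The density of $\Pi_u$ is proportional to $\exp(-|u||\theta-\hat u|^2/2)\pi(\theta)$. By Laplace's method, as $|u|\to\infty$, the variable $|u|^{1/2}(\theta-\hat u)$ is asymptotically standard normal on $\hat u^\perp$. All moments converge, uniformly in $\hat u$. Hence

$$
\nabla F(u)=\hat u+o(1),\qquad \nabla^2F(u)=\frac{\mathrm{Id}-\hat u\hat u^T+o(1)}{|u|}, \tag{18}
$$

and $\|\nabla^2F(u)\|\le C/(1+|u|)$ everywhere.

### C.1 Small powers

Let $P_1$ have a density that is rotationally symmetric about $e_1$ and concentrated near it, so that $\theta^*=e_1$. Since $-\log x\ge1-x$,

$$
\mathcal E_n(\hat p_{\pi_\eta},P_1)\ge E\int k\,d\Pi_{\eta S},\qquad k(\theta)=1-E_{P_1}e^{(\theta-e_1)^TX}.
$$

As $P_1$ concentrates at $e_1$, $k$ converges in $C^2$ on the sphere to $k_0(\theta)=1-e^{-|\theta-e_1|^2/2}$. Both functions and their tangential gradients vanish at $e_1$, and $k_0\ge c|\theta-e_1|^2$. We can therefore fix $P_1$ so that $k\ge(1-\delta)k_0$.

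The integral $\int k_0\,d\Pi_u$ is bounded away from zero on bounded sets of $u$. We also have

$$
\liminf_{|u|\to\infty}|u|\int k_0\,d\Pi_u\ge d/2 .
$$

To see this, pass to a subsequence on which $|u|^{1/2}(\hat u-e_1)$ either diverges or converges, and apply the normal limit and Fatou's lemma. In the first case the lower limit is infinite. In the second it is at least half the second moment of a shifted $d$-dimensional standard normal vector.

For $\eta\le\bar\eta$ we always have $|\eta S|\le n\bar\eta$. This proves (6) whenever $\kappa$ is small enough that $P_1\in\mathcal P_\kappa$.

### C.2 Large powers

Let $P_0$ have a density invariant under $x\mapsto-x$, with positive definite covariance $\Sigma$. For fixed $t>0$, mix $P_0$ with a proportion $O(n^{-1/2})$ of $P_1$ to obtain $P_n$ with mean $tn^{-1/2}e_1$. For small $\kappa$, these distributions eventually belong to $\mathcal P_\kappa$. Under $P_n$, the vector $n^{-1/2}S$ converges in distribution to $\xi=te_1+Z$, where $Z\sim N(0,\Sigma)$.

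Take any sequence $\eta=\eta_n\ge\bar\eta$. The log predictive density is $F(\eta S+x)-F(\eta S)$, up to the normalizing constant of (4). Taylor's formula gives

$$
n^{1/2}\mathcal E_n=tE\{1-e_1^T\nabla F(\eta S)\}-n^{1/2}E\int_0^1(1-s)X^T\nabla^2F(\eta S+sX)X\,ds. \tag{19}
$$

Including the factor $n^{1/2}$, the last integrand is at most $Cn^{1/2}/(1+|S|)$. To control this bound we use the inequality of Esseen (1968),

$$
\operatorname{pr}(|S|\le b)\le Cb^{d+1}\int_{|u|\le1/b}|Ee^{iu^TS}|\,du .
$$

The observations are bounded and have nondegenerate covariance, so $|Ee^{iu^TS}|\le e^{-cn|u|^2}$ near zero. Thus $\operatorname{pr}(|S|\le b)\le C(bn^{-1/2})^{d+1}$ for all $b\ge1$. Since $d+1\ge2$, the variables $n^{1/2}/(1+|S|)$ are uniformly integrable.

Equations (18) and (19) now give

$$
\liminf_n n^{1/2}\mathcal E_n
\ge tE(1-\hat\xi_1)-\frac1{2\bar\eta}E\frac{\operatorname{tr}\{\Sigma(\mathrm{Id}-\hat\xi\hat\xi^T)\}}{|\xi|}
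=tE(1-\hat\xi_1)-\frac{E(Z^T\hat\xi)}{2\bar\eta},
$$

where the equality is Gaussian integration by parts. As $P_0$ concentrates on $\{e_1,-e_1\}$, we have $\Sigma\to e_1e_1^T$, and the right-hand side tends to

$$
2t\bar\Phi(t)-\phi(t)/\bar\eta .
$$

This is positive for large $t$, because $t\bar\Phi(t)/\phi(t)\to1$ and $\bar\eta>1/2$. Choose $t$, then $P_0$, then $\kappa$. None of these choices depends on the prior or on the sequence $\eta_n$, which proves (5). ∎

## References

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *Advances in Neural Information Processing Systems* 20.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research* 2, 499–526.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 9, 290–308.

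Fong, E., Lyddon, S. and Holmes, C. (2019). Scalable nonparametric sampling from multimodal posteriors with the posterior bootstrap. *International Conference on Machine Learning*.

Fushiki, T. (2005). Bootstrap prediction and Bayesian prediction under misspecified models. *Bernoulli* 11, 747–758.

Fushiki, T. (2010). Bayesian bootstrap prediction. *Journal of Statistical Planning and Inference* 140, 65–74.

Grünwald, P. and Kotłowski, W. (2011). Bounds on individual risk for log-loss prediction. *Conference on Learning Theory*.

Høgsgaard, M. M., Rebeschini, P. and Wegel, T. (2026). Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247.

Huggins, J. H. and Miller, J. W. (2023). Reproducible model selection using bagged posteriors. *Bayesian Analysis* 18, 79–104.

Lecué, G. and Mendelson, S. (2013). On the optimality of the aggregate with exponential weights for low temperatures. *Bernoulli* 19, 646–675.

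Lyddon, S., Walker, S. and Holmes, C. (2018). Nonparametric learning from Bayesian models with randomized objective functions. *Advances in Neural Information Processing Systems* 31.

McLatchie, Y., Fong, E., Frazier, D. T. and Knoblauch, J. (2024). Predictive performance of power posteriors. arXiv:2408.08806.

Mourtada, J. and Gaïffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *Journal of Machine Learning Research* 23. arXiv:1912.10784.

Newton, M. A. and Raftery, A. E. (1994). Approximate Bayesian inference with the weighted likelihood bootstrap. *Journal of the Royal Statistical Society B* 56, 3–48.

Pompe, E. (2021). Introducing prior information in Weighted Likelihood Bootstrap with applications to model misspecification. arXiv:2103.14445.

Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference* 90, 227–244.

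Suggala, A. S. and Netrapalli, P. (2020). Online non-convex learning: following the perturbed leader is optimal. *Algorithmic Learning Theory*.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
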